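\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathptmx,fullpage}
\newcommand{\cs}{\{0,1\}^\infty}
\newcommand{\zp}{\mathbf{0}'}
\newcommand{\zpp}{\mathbf{0}''}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lim}{\mathcal{L}}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof}. }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Kolmogorov's Bernoulli sequences revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1968 Kolmogorov~\cite{kolmogorov} proposed a definition of an infinite Bernoulli sequence that mentions no measure: every prefix should extend to a string that is incompressible, up to a fixed constant, among the strings with the same length and the same number of ones. The fair-coin analogue of this definition gives $2$-randomness (Miller~\cite{miller}). So do two other criteria, which ask for infinitely many prefixes of maximal plain complexity~\cite{miller,nst} or of maximal prefix complexity~\cite{miller-k}. We return to Kolmogorov's own setting, identify his class of sequences, and show that there the three criteria define three different notions.

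First we treat an arbitrary enumerable family of finite sets of strings, with unbounded lengths. Kolmogorov's definition then gives exactly the sequences that are $\zp$-random with respect to some limit of the uniform distributions on these sets, and the two deficiencies agree up to $O(1)$. This covers Bernoulli, Markov and stationary sequences. In particular, a sequence is Bernoulli in Kolmogorov's sense if and only if it has a limit frequency $p$ and is random for the Bernoulli measure $B_p$ with oracle $p\oplus\zp$.

Then we show that the plain complexity criterion for Bernoulli sequences corresponds to another oracle, the jump $p'$. As a consequence, Conidis' theorem on limits of open sets~\cite{conidis} fails for the class of Bernoulli measures, whatever oracle is allowed. The prefix complexity criterion lies between the oracles $p'$ and $(p\oplus\zp)'$. We do not locate it for every $p$, but both bounds are attained, and for some low $p$ it gives $3$-randomness. Finally, there is a single $\zp$-computable $p$ for which the three criteria and Martin-L\"of's definition are pairwise different.
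\end{abstract}

%=========================================
\section{Kolmogorov's definition}
\label{sec:definition}
%=========================================

We write $C$ and $K$ for plain and prefix complexity, $\omega_{1..n}$ for the $n$-bit prefix of $\omega\in\cs$, and $[x]$ for the interval formed by the infinite extensions of a string $x$. Standard facts about complexity and Turing degrees can be found in Downey and Hirschfeldt~\cite{dh}.

A \emph{model} of length $n$ is a nonempty set $A\subset\{0,1\}^n$, given by the list of its elements. The \emph{deficiency} of $y\in A$ is
$$
\delta(y|A)=\lfloor\log|A|\rfloor-C(y|A).
$$
It is bounded from below by a constant, and it exceeds $c$ for at most a $2^{-c}$ fraction of $A$.

Fix an enumerable family $\F$ of models that contains models of arbitrarily large length, and let
$$
\bar\delta(\omega)=\sup_n\ \inf\,\{\delta(y|A)\mid y\in A\in\F,\ \text{$y$ extends $\omega_{1..n}$}\}.
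$$
We say that $\omega$ is \emph{$\F$-random in Kolmogorov's sense} if $\bar\delta(\omega)$ is finite. Kolmogorov~\cite{kolmogorov} gave this definition for the models
$$
A_{n,k}=\{y\in\{0,1\}^n\mid \text{$y$ contains $k$ ones}\}.
$$
The case of the models $\{0,1\}^n$ was settled by Miller~\cite{miller}, and a short proof was given by Bienvenu, Muchnik, Shen and Vereshchagin~\cite{bmsv}.

No measure appears in the definition, but measures appear in the answer. Let $\M$ be the space of probability measures on $\cs$, with the distance
$$
\rho(P,Q)=\sum_x 4^{-|x|}\,|P(x)-Q(x)|,
$$
where $P(x)$ stands for $P([x])$. This space is effectively compact. A measure is \emph{simple} if its first several bits have a rational distribution and the remaining bits are independent fair coin tosses. A \emph{ball} has a simple center and a rational radius. Distances between simple measures are rational and can be computed. For a model $A$ let $P_A$ be the simple measure that starts with a uniformly chosen element of $A$. Let $\Lim$ be the set of all limits of sequences $P_{A_i}$, where $A_i\in\F$ and the lengths of $A_i$ tend to infinity. It is nonempty and closed.

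We use Martin-L\"of's randomness deficiency in the uniform form introduced by Levin~\cite{levin73}; see~\cite{bghrs}. For an oracle $X$ it is a function $d^X(\omega|P)$ with values in $\mathbb{N}\cup\{\infty\}$ and the following two properties.
\begin{itemize}
\item[(a)] The set $\{(\omega,P)\mid d^X(\omega|P)\ge c\}$ is $X$-effectively open, uniformly in $c$ and $X$. Its section at each $P$ has $P$-measure at most $2^{-c}$.
\item[(b)] Let an oracle algorithm enumerate open sets $V_c^X\subset\cs\times\M$. Whenever the section of $V_c^X$ at $P$ has $P$-measure at most $2^{-c}$, we have $d^X(\omega|P)\ge c-O(1)$ on this section. The constant depends only on the algorithm.
\end{itemize}
(To obtain it, enumerate $V_c^X$ by rectangles that remain inside it when their balls are replaced by closed balls. Keep the first $s$ rectangles only over those $P$ for which the section of their closed versions has measure less than $2^{1-c}$. Then take the usual union over all algorithms, with shifted levels.) The sequence $\omega$ is \emph{$X$-random for $P$} if $d^X(\omega|P)$ is finite. We omit $X$ if it is empty.

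\begin{theorem}
\label{main}
For every enumerable family $\F$ of models of unbounded length, and for all $\omega$,
$$
\bar\delta(\omega)=\min_{P\in\Lim} d^{\zp}(\omega|P)+O(1).
$$
\end{theorem}

\noindent
(The constant depends only on $\F$. Here and below such an equality includes the claim that the two sides are infinite for the same $\omega$.)

One direction rests on a lemma that we will use three times. It says that a test can be imitated on finite strings as soon as its oracle can be learned in the limit from the condition. The counting step in its proof goes back to Martin-L\"of~\cite{martin-lof}.

\begin{lemma}
\label{learning}
Let an oracle algorithm enumerate open sets $V_c^X\subset\cs$, and let $g$ be a partial computable function whose values are finite sets of integers. Consider models $A_i$ whose lengths tend to infinity, strings $y_i\in A_i$, and integers $s_i$. Assume that
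$$
y_i\to\omega,\qquad P_{A_i}\to P,\qquad g(A_i,s_i)\to X,
$$
where the first and the last limits are bitwise. If $\omega\in V_c^X$ and $P(V_c^X)\le2^{-c}$, then
$$
C(y_i|A_i,s_i)\le\log|A_i|-c+O(1)
$$
for all sufficiently large $i$. The constant depends only on the algorithm and on $g$.
\end{lemma}

\begin{proof}
Given $A$, $s$ and $c$, run the algorithm with the oracle $g(A,s)$. Each time an interval $[x]$ appears, list the elements of $A$ that extend $x$ and have not been listed before.

Let $G$ be the union of the intervals produced with the true oracle $X$, up to and including the first one that contains $\omega$. This part of the computation uses finitely many bits of $X$. So for large $i$ the computation with the oracle $g(A_i,s_i)$ begins in the same way, and lists $y_i$ during this part. Since $G$ is clopen, $P_{A_i}(G)\to P(G)\le2^{-c}$. Hence for large $i$ fewer than $2^{1-c}|A_i|$ strings are listed during this part. Write the position of $y_i$ in the list with exactly $\lceil\log|A_i|\rceil+1-c$ bits. Given $A_i$, the length of this description determines $c$.
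\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{main}}. We begin with the lower bound for $\bar\delta$. The complement of $\Lim$ is the union of all balls $G$ such that, for some $N$, no model $A\in\F$ of length at least $N$ has $P_A\in G$. These balls can be enumerated with $\zp$. By effective compactness of $\M$, the sets
$$
V_c=\{\omega\mid d^{\zp}(\omega|P)\ge c\ \text{ for all } P\in\Lim\}
$$
are uniformly $\zp$-effectively open. By (a), $P(V_c)\le2^{-c}$ for all $P\in\Lim$.

Let $\omega\in V_c$, and let $m=\bar\delta(\omega)$ be finite. Choose $y_i\in A_i\in\F$ such that $y_i$ extends $\omega_{1..i}$ and $\delta(y_i|A_i)\le m$. Passing to a subsequence, we may assume that $P_{A_i}$ converges to some $P\in\Lim$. For a model $A$ of length $n$, let $g(A,0)$ be the part of $\zp$ enumerated in $n$ steps. Lemma~\ref{learning} gives $m\ge c-O(1)$.

For the upper bound we adapt the acceptable operations of~\cite{bmsv}. Fix $c$ and let
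$$
S_A=\{y\in A\mid\delta(y|A)>c\}.
$$
Call a finite set $T$ of strings \emph{acceptable} if
$$
\bigl|S_A\cup\{y\in A\mid\text{$y$ has a prefix in $T$}\}\bigr|\le2^{-c}|A|
$$
for every $A\in\F$ whose length is at least the length of each string in $T$. The empty set is acceptable. A violation can be found by enumeration, so acceptability is $\zp$-decidable. Start with the empty set, go through all strings, and add each string whose addition keeps the set acceptable. Let $W_c$ be the union of the intervals $[x]$ over all added $x$. These sets are uniformly $\zp$-effectively open.

A finite union of added intervals has $P_A$-measure at most $2^{-c}$ for all sufficiently long $A\in\F$. It is clopen, so the same bound holds for every $P\in\Lim$. Thus $P(W_c)\le2^{-c}$ for $P\in\Lim$. If $\bar\delta(\omega)>c$, then $\omega$ has a prefix $x$ such that, for every $A\in\F$, all extensions of $x$ in $A$ belong to $S_A$. Adding such an $x$ never destroys acceptability, so $\omega\in W_c$. By (b), $d^{\zp}(\omega|P)\ge c-O(1)$ for all $P\in\Lim$.\hfill$\Box$

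%=========================================
\section{Bernoulli, Markov and stationary sequences}
\label{sec:examples}
%=========================================

Let $B_p$ be the distribution of independent bits that equal $1$ with probability $p$. The first $j$ bits under $P_{A_{n,k}}$ are drawn from an urn without replacement. Drawing with replacement changes their distribution by at most $j^2/n$ in total variation. Summing over $j$, we get
\begin{equation}
\label{urn}
\rho(P_{A_{n,k}},B_p)=O\bigl(1/n+|k/n-p|\bigr).
\end{equation}
So for Kolmogorov's models $\Lim=\{B_p\mid 0\le p\le1\}$.

Let $k_n$ be the number of ones in $\omega_{1..n}$. By Hoeffding's inequality, the event $|k_n/n-p|>n^{-1/3}$ has $B_p$-probability at most $2\exp(-2n^{1/3})$. The tails of this series give a test. Hence, if $\omega$ is random for $B_p$, then
\begin{equation}
\label{rate}
|k_n/n-p|\le n^{-1/3}\quad\text{for all sufficiently large $n$.}
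\end{equation}
In particular, $p$ is the limit frequency of ones in $\omega$.

When $p$ is used as an oracle, we mean its binary expansion. Being $X$-random for $B_p$ is the same as being Martin-L\"of random for $B_p$ with the oracle $p\oplus X$. Indeed, the digits of a non-dyadic $p$ can be read from its small neighbourhoods, and a dyadic $p$ is computable. Theorem~\ref{main} now gives the following.

\begin{theorem}
\label{bernoulli}
For the models $A_{n,k}$ we have
$$
\bar\delta(\omega)=\min_p\, d^{\zp}(\omega|B_p)+O(1).
$$
A sequence is Bernoulli in Kolmogorov's sense if and only if it has a limit frequency $p$ and is Martin-L\"of random for $B_p$ with the oracle $p\oplus\zp$.
\end{theorem}

Kolmogorov remarked that Martin-L\"of's definition of a Bernoulli sequence~\cite{martin-lof} might be narrower than his own. Martin-L\"of's sequences are those that are random for some $B_p$ with no additional oracle~\cite{levin73,bghrs}. So the inclusion goes the other way, as it does for the fair coin: Kolmogorov's class is Martin-L\"of's class relativized to $\zp$. (For the corresponding notions for finite strings, see Vovk~\cite{vovk}.)

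\medskip

Here are three more applications of Theorem~\ref{main}.

\emph{Markov sequences.} Let a model consist of all strings with a given first bit and given numbers of occurrences of $00$, $01$, $10$ and $11$. Then Kolmogorov's definition gives the sequences that are $\zp$-random for some two-state Markov chain with a fixed initial state.

Indeed, a model fixes the number $N_a$ of symbols $a$ and the number $r_a$ of their runs. An element is obtained by choosing $r_a-1$ breaks among $N_a-1$ gaps, for $a=0,1$. If both $N_a$ tend to infinity and $r_a/N_a\to q_a$, the urn argument shows that the limit is the chain that leaves the state $a$ with probability $q_a$. All pairs $(q_0,q_1)\in[0,1]^2$ arise in this way. If, say, $N_1$ stays bounded, the limit is concentrated on finitely many sequences $1^j0^\infty$. These are atoms of Markov measures, so they add no new random sequences.

\emph{Stationary sequences.} Let a model consist of all cyclic shifts of one string. Then Kolmogorov's definition gives the sequences that are $\zp$-random for some stationary measure.

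Indeed, $P_A(x)=P_A(0x)+P_A(1x)$ whenever $x$ is shorter than the strings of $A$, so all limits are stationary. The powers of a string $w$ give in the limit the uniform measure on the periodic orbit of $w^\infty$. These measures are dense among the stationary ones~\cite{parthasarathy}, and $\Lim$ is closed.

\emph{One measure.} Every $\zp$-computable measure $P$ is the limit of a computable sequence of simple measures. Each simple measure can be effectively approximated by $P_A$ for an arbitrarily long model $A$. So there is a family with $\Lim=\{P\}$, and $\zp$-randomness for $P$ has a definition in Kolmogorov's style that uses no oracle.

%=========================================
\section{Plain complexity of prefixes}
\label{sec:plain}
%=========================================

For the fair coin there is no need to extend the prefixes: a sequence is $2$-random if and only if infinitely many of its prefixes are themselves incompressible up to a constant (Miller~\cite{miller}; Nies, Stephan and Terwijn~\cite{nst}). We now show that in general this condition is stronger than Kolmogorov's.

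A \emph{statistic} is a computable partition of each $\{0,1\}^n$ into models. Let $A(y)$ be the model that contains $y$, and let $\delta(y)=\delta(y|A(y))$. A measure $P$ is \emph{compatible} with the statistic if $P(y)$ depends only on $A(y)$. For example, all $B_p$ are compatible with the partition into the sets $A_{n,k}$. For the family of all models of a statistic we clearly have
\begin{equation}
\label{trivial}
\bar\delta(\omega)\le\liminf_n\,\delta(\omega_{1..n}).
\end{equation}

Let $W_e^X$ be the $e$th $X$-effectively open subset of $\M$. Define the \emph{jump} of a measure by
$$
(P,X)'=\{e\mid P\in W_e^X\},\qquad P'=(P,\varnothing)'.
$$
The set $(B_p,X)'$ is Turing equivalent to the usual jump $(p\oplus X)'$.

\begin{theorem}
\label{jump}
Fix a statistic and a computable sequence of positive rationals $r(n)\to0$. For every compatible measure $P$ and every $\omega$,
$$
\liminf_n\,\delta(\omega_{1..n})\le d^{P'}(\omega|P)+O(1).
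$$
If, in addition, $\rho(P_{A(\omega_{1..n})},P)\le r(n)$ for all sufficiently large $n$, then
$$
\liminf_n\,\delta(\omega_{1..n})=d^{P'}(\omega|P)+O(1).
$$
The constants do not depend on $P$ and $\omega$.
\end{theorem}

The inequality follows from a relativized form of Conidis' theorem~\cite{conidis}. We repeat Bauwens' proof~\cite{bmsv,bauwens} to see which questions it asks the oracle.

\begin{lemma}
\label{fatou}
Let $U_1,U_2,\ldots$ be uniformly $X$-effectively open sets with $P(U_n)\le2^{-c}$. Then $\liminf U_n$ is covered by an open set of $P$-measure at most $2^{1-c}$ that can be enumerated with the oracle $(P,X)'$. The algorithm needs only $c$ and an index of the sequence $U_n$.
\end{lemma}

\begin{proof}
Let $\varepsilon_j=2^{-c}(2-2^{-j})$. We construct $X$-effectively open sets $G_j$ and numbers $n_j$ such that $P(G_j\cup U_i)\le\varepsilon_j$ for all $i>n_j$. Start with $G_0=\varnothing$ and $n_0=0$. For $n>n_j$ let $I_n=U_{n_j+1}\cap\ldots\cap U_n$. Say that $n$ \emph{fails} if
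$$
P(G_j\cup I_n\cup U_i)>\varepsilon_{j+1}\quad\text{for some $i>n$.}
$$
In this case $P(I_n\setminus U_i)>\varepsilon_{j+1}-\varepsilon_j$, so $P(I_i)$ is smaller than $P(I_n)$ by at least this amount. Therefore some $n$ does not fail. Failure is an $X$-effectively open condition on $P$, so the oracle finds such an $n$. Put $n_{j+1}=n$ and $G_{j+1}=G_j\cup I_n$.

The union of all $G_j$ has measure at most $2^{1-c}$, and it contains every point that belongs to almost all $U_n$. The oracle computes $X$, so it can enumerate this union.
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{jump}}. The sets $U_n=\{\omega\mid\delta(\omega_{1..n})>c\}$ are uniformly effectively open, and $P(U_n)\le2^{-c}$ because $P$ is compatible. Lemma~\ref{fatou} and property (b) give the inequality.

For the reverse inequality we learn $P'$ from the models $A_n=A(\omega_{1..n})$. Shrinking confidence intervals were used in a similar way by Cover~\cite{cover}. For a model $A$ of length $n$, let $g(A,0)$ be the set of all $e\le n$ such that the first $n$ steps of the enumeration of $W_e^\varnothing$ produce a ball whose center $Q$ and radius $t$ satisfy
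\begin{equation}
\label{ball}
\rho(P_A,Q)+r(n)<t.
\end{equation}
If $e\in P'$, then $P$ lies in some ball of $W_e^\varnothing$, and this ball satisfies~\eqref{ball} with $A=A_n$ for all large $n$. Conversely, once $\rho(P_{A_n},P)\le r(n)$, every ball that satisfies~\eqref{ball} contains $P$. Thus $g(A_n,0)\to P'$.

The oracle $P'$ tells which balls contain $P$. So one oracle algorithm, independent of $P$, enumerates the sets $\{\omega\mid d^{P'}(\omega|P)\ge c\}$. It remains to apply Lemma~\ref{learning} with $y_n=\omega_{1..n}$.\hfill$\Box$

\medskip

For Bernoulli sequences the assumption about the rate can be dropped.

\begin{theorem}
\label{plain}
For all $\omega$,
$$
\liminf_n\Bigl[\log\binom{n}{k_n}-C(\omega_{1..n}|n,k_n)\Bigr]=\min_p\, d^{(B_p)'}(\omega|B_p)+O(1).
$$
The left-hand side is finite if and only if $\omega$ has a limit frequency $p$ and is Martin-L\"of random for $B_p$ with the oracle $p'$.
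\end{theorem}

\begin{proof}
The inequality $\le$ is the first part of Theorem~\ref{jump}. Assume that the left-hand side is finite. By~\eqref{trivial} and Theorem~\ref{bernoulli}, $\omega$ is random for some $B_p$. By~\eqref{urn} and~\eqref{rate}, the second part of Theorem~\ref{jump} applies with $r(n)=1/\lceil n^{1/4}\rceil$.
\end{proof}

\textbf{Remark}. The proofs show where the two oracles come from. An extension of a prefix may have any frequency close to $p$, so it does not reveal whether $p$ belongs to a given open set. The frequencies of the prefixes themselves approach $p$ at a known speed, and in the limit they answer every such question.

%=========================================
\section{Conidis' theorem for a class of measures}
\label{sec:conidis}
%=========================================

Let $U_n$ be uniformly effectively open sets of small measure. Two covering statements are discussed in~\cite{bmsv}. The weak one covers the union of the interiors of the sets $\bigcap_{n\ge N}U_n$ by a small $\zp$-effectively open set. The strong one, Conidis' theorem, covers all of $\liminf U_n$.

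Let ``small'' now mean small for all Bernoulli measures at once. The weak statement survives with the same proof: for an effectively open $U$ and a rational $\varepsilon$, the condition ``$B_p(U)>\varepsilon$ for some $p$'' is enumerable, since rational $p$ suffice. The strong statement fails even without any requirement of effectiveness.

\begin{theorem}
\label{no-cover}
For every $c$ there are uniformly effectively open sets $U_n$ such that $B_p(U_n)\le2^{-c}$ for all $n$ and $p$, while every open set $V\supset\liminf U_n$ has $B_p(V)=1$ for a dense set of values of $p$.
\end{theorem}

\begin{proof}
Let $U_n=\{\omega\mid\delta(\omega_{1..n})>c\}$ for the models $A_{n,k}$, and let $V\supset\liminf U_n$ be open. The reals $p\in(0,1)$ that compute a list of intervals forming $V$ are dense. Take one of them and assume that $B_p(V)<1$. For large $m$ the set
$$
\{\omega\notin V\mid d(\omega|B_p)<m\}
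$$
is nonempty, and it is effectively closed relative to $p$. Its leftmost element $\omega$ is $p'$-computable. Since $B_p$ has no atoms, $\omega$ is not random for $B_p$ with the oracle $p'$. Its limit frequency is $p$ by~\eqref{rate}. So Theorem~\ref{plain} gives $\delta(\omega_{1..n})\to\infty$. Hence $\omega\in\liminf U_n\subset V$, a contradiction.
\end{proof}

%=========================================
\section{Prefix complexity}
\label{sec:prefix}
%=========================================

The third criterion of $2$-randomness is also due to Miller~\cite{miller-k}; see Bauwens~\cite{bauwens} for a simpler proof. It says that $n+K(n)-K(\omega_{1..n})$ is bounded for infinitely many $n$. For $y\in A=A_{n,k}$ the corresponding quantity is
$$
\sigma(y)=K(A)+\log|A|-K(y).
$$
It is small when describing first $(n,k)$ and then the position of $y$ in $A$ is an optimal way to describe $y$. We say that $\omega$ satisfies the \emph{prefix criterion} if $\liminf\sigma(\omega_{1..n})$ is finite. The condition of Theorem~\ref{plain} will be called the \emph{plain criterion}.

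Since $A$ can be computed from $y$, symmetry of information gives
\begin{equation}
\label{symmetry}
\sigma(y)=\log|A|-K(y|A,K(A))+O(1).
\end{equation}
A plain description of length $\lfloor\log|A|\rfloor-c$ becomes self-delimiting, given $A$, when we prepend a self-delimiting code of $c$. So for $c\ge1$
\begin{equation}
\label{plain-prefix}
C(y|A,K(A))=\lfloor\log|A|\rfloor-c\quad\text{implies}\quad\sigma(y)\ge c-2\log c-O(1).
\end{equation}

The new feature is the number $K(A)$ in the condition. For the fair coin it does not change the resulting class of sequences; see also Downey, Liu, Ng and Turetsky~\cite{dlnt}. For Bernoulli sequences it can be worth a whole jump.

\begin{theorem}
\label{prefix}
Let $\omega$ have a limit frequency $p\in(0,1)$.

\textup{(i)} Randomness of $\omega$ for $B_p$ with the oracle $(p\oplus\zp)'$ implies the prefix criterion. The prefix criterion implies randomness for $B_p$ with the oracle $p'$.

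\textup{(ii)} If $p$ is computable, the prefix criterion is equivalent to randomness with the oracle $p'$.

\textup{(iii)} There is a nonempty effectively closed set $D\subset(0,1)$, independent of $\omega$, such that for $p\in D$ the prefix criterion is equivalent to randomness with the oracle $(p\oplus\zp)'$.
\end{theorem}

\begin{proof}
(i) The sets $\{\omega\mid\sigma(\omega_{1..n})>c\}$ are uniformly $\zp$-effectively open. By~\eqref{symmetry} their $B_p$-measures are at most $2^{-c+O(1)}$. Lemma~\ref{fatou} with $X=\zp$ gives the first implication. By~\eqref{plain-prefix}, $\delta(\omega_{1..n})\to\infty$ implies $\sigma(\omega_{1..n})\to\infty$. So the second implication follows from Theorem~\ref{plain}.

\smallskip

(ii) We use the following consequence of~\cite[Lemma~7]{bauwens}. If $f_n\ge0$ are uniformly lower semicomputable functions and $\sum_n\int f_n$ is finite for the fair coin, then $\liminf 2^{K(n)}f_n(\alpha)$ is finite for every $2$-random $\alpha$.

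Let $\omega$ be $\zp$-random for $B_p$. Then $\omega=\Phi(\alpha)$, where $\alpha$ is $2$-random and $\Phi$ is the standard computable map that transforms the fair coin into $B_p$. Define $f_n(\alpha)=2^{-K(y)}/B_p(y)$, where $y$ consists of the first $n$ bits of $\Phi(\alpha)$; the value is $0$ if these bits are undefined. The sum of the integrals is at most $1$. So for infinitely many prefixes $y$ of $\omega$,
$$
K(y)\ge K(|y|)-\log B_p(y)-O(1).
$$
On the other hand, the numbers $B_p(A_{n,k})$ form a computable distribution on $k$ for each $n$. Hence $K(A)\le K(|y|)-\log(|A|\,B_p(y))+O(1)$ for $A=A(y)$. Together these inequalities give $\sigma(y)=O(1)$.

\smallskip

(iii) We construct $D$ so that, if $k/n$ is close to a point of $D$, the time needed to find a shortest description of $A_{n,k}$ reveals an initial segment of $\zp$ \emph{of known length}. The halving process below is Levin's~\cite{levin-forbidden}; see also~\cite{bienvenu-porter}. The idea of recording a change of $\zp$ by spoiling the current shortest descriptions is used in~\cite[Section~3]{dlnt}.

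\emph{The set $D$.} Divide the positions of a binary expansion into consecutive blocks, separated by gaps of two positions. The $h$th block, for $h\ge1$, has length $2\cdot4^h$. For $A=A_{n,k}$ let $b_h(A)$ be the $h$th block of the expansion of $k/n$, with any fixed convention for dyadic numbers. Let $K_t(A)$ be the approximation to $K(A)$ from above at stage $t$. We assume that it is finite for only finitely many $A$, and we call $2^{-K_t(A)}$ the current \emph{weight} of $A$.

For each $h$ we maintain a string $w_h$, initially empty. A model $A$ is \emph{$h$-alive} if $b_h(A)$ extends $w_h$. At each stage, as long as the total weight of the $h$-alive models exceeds $4^{-h}$, we append to $w_h$ a bit that leaves at most half of this weight alive. Each such step discards forever a set of models of weight greater than $4^{-h}/2$. The total weight is at most $1$, so fewer than $2\cdot4^h$ bits are ever appended.

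Let $D$ consist of the reals
$$
0.\,b_1\,01\,b_2\,01\,b_3\,01\ldots,
$$
where $b_h$ has length $2\cdot4^h$ and extends the final value of $w_h$. This set is nonempty and effectively closed. The last bit of each block is unconstrained.

\emph{Recording $\zp$.} Suppose that $h$ enters $\zp$ at stage $t_h$. At the end of this stage give each $h$-alive model $A$ the mass $2^h\cdot2^{-K_{t_h}(A)}$. The total mass given for $h$ is at most $2^{-h}$, so the sum over all $h$ is a lower semicomputable semimeasure. Hence $K(A)\le K_{t_h}(A)-h+O(1)$ for these models. Thus there is $h_0$ such that
$$
K(A)<K_{t_h}(A)
$$
whenever $h\ge h_0$, $h\in\zp$, and $A$ stays $h$-alive forever.

Let $t(A)$ be the first stage at which $K_t(A)=K(A)$. It can be computed from $A$ and $K(A)$. We have shown that, if $h\ge h_0$ and $A$ stays $h$-alive forever, then $h\in\zp$ if and only if $h$ enters $\zp$ before the stage $t(A)$.

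\emph{Learning the oracle.} Let $p\in D$, and let $\omega$ have frequency $p$ and satisfy the prefix criterion. By (i) it is random for $B_p$, so~\eqref{rate} holds. Write $A_n=A(\omega_{1..n})$.

Let the $h$th block end at position $m_h$. Because of the separator $01$, every real at distance less than $2^{-m_h-2}$ from $p$ has the same first $m_h$ digits as $p$. Let $h(n)$ be the largest $h$ such that $n^{-1/3}<2^{-m_h-2}$, or $0$ if there is none. For large $n$ the model $A_n$ stays $h$-alive forever for all $h\le h(n)$. We can therefore compute from $A_n$ and $K(A_n)$ a string $\tau_n$ of length $h(n)$ that is a prefix of $\zp$ for all large $n$. (The bits below $h_0$ are built into the algorithm.)

Define $g(A_n,K(A_n))$ as in the proof of Theorem~\ref{jump}, with $r(n)=1/\lceil n^{1/4}\rceil$. The only change is that the $e$th open set is now enumerated with the oracle $\tau_n$, and the enumeration stops at the first query outside $\tau_n$. For large $n$ all balls obtained in this way belong to $W_e^{\zp}$, and each ball of $W_e^{\zp}$ is obtained for all large $n$. The same argument as before gives
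$$
g(A_n,K(A_n))\to(B_p,\zp)'.
$$
If $\omega$ were not random for $B_p$ with this oracle, Lemma~\ref{learning} with $s_n=K(A_n)$ would give
$$
\log|A_n|-C(\omega_{1..n}|A_n,K(A_n))\to\infty.
$$
By~\eqref{plain-prefix} this contradicts the prefix criterion. The converse implication is part of (i).
\end{proof}

By the low basis theorem, $D$ contains a real $p$ with $p'\equiv_T\zp$. For sequences with this frequency the plain criterion means $\zp$-randomness for $B_p$, and the prefix criterion means $\zpp$-randomness. So replacing plain complexity by prefix complexity turns $2$-randomness into $3$-randomness.

We do not know an exact description of the prefix criterion that is valid for every $p$.

%=========================================
\section{Four notions of a Bernoulli sequence}
\label{sec:four}
%=========================================

We have obtained a chain of implications:
\begin{center}
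prefix criterion $\Rightarrow$ plain criterion $\Rightarrow$ Kolmogorov's definition $\Rightarrow$ Martin-L\"of's definition.
\end{center}
To see when they can be reversed, recall that $Y\le_{LR}X$ means that every $X$-random sequence is $Y$-random, for the fair coin. Let $0<p<1$. The distribution function of $B_p$ is a measure-preserving bijection between $B_p$ and the fair coin, $p$-computable in both directions, apart from countably many $p$-computable points. So, if $X$ and $Y$ compute $p$, we may replace the fair coin by $B_p$ in this definition.

\begin{theorem}
\label{four}
Let $0<p<1$, and consider the sequences with limit frequency $p$.

\textup{(i)} Kolmogorov's and Martin-L\"of's definitions agree on them if and only if $p\oplus\zp\le_{LR}p$.

\textup{(ii)} The plain criterion and Kolmogorov's definition agree on them if and only if $p'\le_{LR}p\oplus\zp$.

\textup{(iii)} For some $\zp$-computable $p$ all four notions are different.
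\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{bernoulli} and~\ref{plain}. For (iii) we use three known facts, in relativized form.
\begin{enumerate}
\item If $X\le_TY$ and $X'\le_{LR}Y$, then $X''\le_TY'$; see Simpson~\cite{simpson}.
\item There is a $\zp$-enumerable set $S\ge_T\zp$ such that $S'\equiv_T\zpp$ and $S\not\le_{LR}\zp$. (By Sacks' splitting theorem the halting problem is equivalent to the join of two low enumerable sets. They cannot both be low for randomness, since such sets are closed under join~\cite{nies}. Relativize this to $\zp$.)
\item If $S\ge_TX'$ is $X'$-enumerable, then $S\equiv_TZ'$ for some $Z$ with $X\le_TZ\le_TX'$. This is Shoenfield's jump inversion theorem; see~\cite{dh}.
\end{enumerate}
Take a low real $q\in D$ and the set $S$ from the second fact. The third fact gives $Z$ such that $q\le_TZ\le_T\zp$ and $Z'\equiv_TS$. Replace the last bits of the blocks of $q$ by the bits of $Z$. We get a real $p\in D$ with $p\equiv_TZ$.

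For this $p$ the four notions are randomness for $B_p$ with the oracles $p$, $\zp$, $S$ and $\zpp$. If $\zp\le_{LR}p$, the first fact gives $\zpp\le_TS$. If $\zpp\le_{LR}S$, it gives $\mathbf{0}'''\le_TS'$. Both conclusions contradict $S'\equiv_T\zpp$. Finally, $S\not\le_{LR}\zp$ by the choice of $S$. So none of the three implications can be reversed.
\end{proof}

\textbf{Remark}. For a computable $p\in(0,1)$, Kolmogorov's definition agrees with both complexity criteria and is strictly stronger than Martin-L\"of's, as for the fair coin. If $p$ computes $\zp$, for example if $p$ is Chaitin's $\Omega$, the picture is reversed: Kolmogorov's definition agrees with Martin-L\"of's, while the two complexity criteria agree with each other and are strictly stronger.

\begin{thebibliography}{99}

\bibitem{bauwens}
B.~Bauwens, Prefix and plain Kolmogorov complexity characterizations of $2$-randomness: simple proofs, arXiv:1310.5230.

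\bibitem{bghrs}
L.~Bienvenu, P.~G\'acs, M.~Hoyrup, C.~Rojas, A.~Shen, Algorithmic tests and randomness with respect to a class of measures, \emph{Proceedings of the Steklov Institute of Mathematics} 274 (2011), 34--89.

\bibitem{bmsv}
L.~Bienvenu, An.~Muchnik, A.~Shen, N.~Vereshchagin, Limit complexities revisited [once more], arXiv:1204.0201. Earlier version: \emph{Theory of Computing Systems} 47 (2010), 720--736.

\bibitem{bienvenu-porter}
L.~Bienvenu, C.~Porter, Deep $\Pi^0_1$ classes, \emph{Bulletin of Symbolic Logic} 22 (2016), 249--286.

\bibitem{conidis}
C.~Conidis, Effectively approximating measurable sets by open sets, \emph{Theoretical Computer Science} 428 (2012), 36--46.

\bibitem{cover}
T.~Cover, On determining the irrationality of the mean of a random variable, \emph{Annals of Statistics} 1 (1973), 862--871.

\bibitem{dh}
R.~Downey, D.~Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

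\bibitem{dlnt}
R.~Downey, L.~Liu, K.~M.~Ng, D.~Turetsky, Limit complexities, minimal descriptions, and $n$-randomness, arXiv:2208.02982.

\bibitem{kolmogorov}
A.~N.~Kolmogorov, Logical basis for information theory and probability theory, \emph{IEEE Transactions on Information Theory} 14 (1968), 662--664.

\bibitem{levin73}
L.~A.~Levin, On the notion of a random sequence, \emph{Soviet Mathematics Doklady} 14 (1973), 1413--1416.

\bibitem{levin-forbidden}
L.~A.~Levin, Forbidden information, \emph{Journal of the ACM} 60 (2013), no.~2, article 9.

\bibitem{martin-lof}
P.~Martin-L\"of, The definition of random sequences, \emph{Information and Control} 9 (1966), 602--619.

\bibitem{miller}
J.~S.~Miller, Every $2$-random real is Kolmogorov random, \emph{Journal of Symbolic Logic} 69 (2004), 907--913.

\bibitem{miller-k}
J.~S.~Miller, The $K$-degrees, low for $K$ degrees, and weakly low for $K$ sets, \emph{Notre Dame Journal of Formal Logic} 50 (2009), 381--391.

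\bibitem{nies}
A.~Nies, Lowness properties and randomness, \emph{Advances in Mathematics} 197 (2005), 274--305.

\bibitem{nst}
A.~Nies, F.~Stephan, S.~Terwijn, Randomness, relativization and Turing degrees, \emph{Journal of Symbolic Logic} 70 (2005), 515--535.

\bibitem{parthasarathy}
K.~R.~Parthasarathy, On the category of ergodic measures, \emph{Illinois Journal of Mathematics} 5 (1961), 648--656.

\bibitem{simpson}
S.~G.~Simpson, Almost everywhere domination and superhighness, \emph{Mathematical Logic Quarterly} 53 (2007), 462--482.

\bibitem{vovk}
V.~Vovk, On the concept of Bernoulliness, arXiv:1612.08859.

\end{thebibliography}

\end{document}
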